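# LINEAR AND SUPERLINEAR CONVERGENCE OF AN INEXACT ALGORITHM WITH PROXIMAL DISTANCES AT BOUNDARY SOLUTIONS UNDER A GAP ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inexact proximal point algorithm for variational inequalities with a Minty solution. The proximal parameters are bounded and the induced proximal distance $H$ dominates the squared norm. The rate theorem of Papa Quiroz and Cruzado Acuña needs a Lipschitz condition on the distance which excludes boundary solutions, and we remove this condition. For a Lipschitz mapping and small relative errors, iterates that stay where a regularized gap function bounds the $H$-distance to the solutions converge R-linearly, whatever the proximal distance and the convex feasible set. For Bregman distances, and for quadratically bounded $H$, this error bound gives superlinear convergence as the parameters tend to zero. For these two classes it is also necessary for uniform linear convergence of the exact method with a large enough constant parameter. For quadratically bounded $H$ the rate estimates hold for point-to-set mappings and contain the earlier theorem.

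**Key Words and Phrases:** Variational inequalities, proximal distances, error bounds, rate of convergence, pseudomonotone and quasimonotone mappings.

**2020 Mathematics Subject Classification:** 90C33, 65K15, 47H05.

## 1. Introduction

This paper concerns the speed of interior proximal methods for the Variational Inequality Problem (VIP) associated with a mapping $T$ and a closed convex set with nonempty interior. These methods replace the quadratic term of the Proximal Point Method (PPM) by a proximal distance $d$, which keeps the iterates in the interior. Their analysis rests on a second function, the induced proximal distance $H$ of Auslender and Teboulle [1].

The Euclidean (PPM) converges linearly under an error bound; see Rockafellar [16], Luque [12], Leventhal [9] and Tseng [19]. For interior methods the results are more specialized. Auslender et al. [3] obtained a quadratic rate for linear programs. Azizian et al. [4] determined the rates of explicit Bregman methods near a solution satisfying a strong monotonicity-type condition. For minimization, Bauschke et al. [5] proved linear rates under Bregman gradient domination, and Chen and So [6] did so for the entropy under a scaled Kurdyka–Łojasiewicz inequality.

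Building on [14], Papa Quiroz and Cruzado Acuña [13, Theorem 5.1] proved linear and superlinear rates for pseudomonotone problems and general proximal distances. Their theorem has three restrictions:

- Assumption (H5) of [13] asks that $\nabla_1d$ be locally Lipschitz. This is impossible at a boundary point (Lemma 2.1), so no constraint can be active at the limit.
- Assumption (H4) bounds the distance to the limit point by the norm of an element of $T(x^k)$. It is vacuous when $T$ stays away from zero, and it is not suited to nonisolated solutions.
- The relative errors must be summable.

We replace (H4) and (H5) by one error bound, expressed through the gap function regularized by $H$. We assume throughout that the problem has a Minty solution, that the parameters are bounded and that $H$ dominates the squared norm. Our results are the following.

- If $T$ is Lipschitz and the error bound holds on a set containing the iterates, the convergence is R-linear for **every** such proximal distance. The limit may be a nonisolated boundary solution. The relative errors must be small, but need not tend to zero (Theorem 5.1).
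- If moreover these hypotheses hold around the limit, the distance is of Bregman type and the parameters tend to zero, the convergence is superlinear (Theorem 5.2).
- If $H$ is quadratically bounded, as for the logarithmic-quadratic distance, Q-linear and Q-superlinear estimates follow from the error bound with no regularity of $T$ (Theorem 5.3). This contains [13, Theorem 5.1].
- For these two classes and Lipschitz $T$, the error bound is **equivalent** to locally uniform linear convergence of the exact method with a large enough constant parameter (Theorem 5.4).

Section 2 collects definitions and two lemmas. Section 3 states the problem and the algorithm. Section 4 treats global convergence, and Section 5 contains the rate theorems. Section 6 compares them with earlier work and lists what remains open.

## 2. Preliminaries

Let $C\subset\mathbb R^n$ be nonempty, open and convex. We write $B(x,r)$ for the open ball, $\Pi$ for the Euclidean projection onto $\overline C$, and $\mathcal N$ for the normal cone mapping of $\overline C$.

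**Definition 2.1** ([1, 13]). A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* on $C$ if the following holds for each $y\in C$. The function $d(\cdot,y)$ is proper, lower semicontinuous, strictly convex, coercive, and continuously differentiable on $C$. Its domain lies in $\overline C$, the domain of its subdifferential is $C$, and $d(y,y)=0$.

In particular $\nabla_1d(y,y)=0$. We fix $d$, an *induced proximal distance* $H:\overline C\times C\to[0,+\infty)$, and constants $\gamma\in(0,1]$, $\theta>0$ such that, for all $a,b\in C$ and $c\in\overline C$:

- **(I1)** $H(a,a)=0$;
- **(I2)** $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a)$;
- **(I3)** $\|c-a\|^2\le\theta H(c,a)$.

These are conditions (Ii)–(Iiii) and (Iviii) of [13]. The other conditions imposed there on $H$ are not needed.

**Definition 2.2.** We call $H$ *quadratically bounded* on a nonempty set $W\subset C$ if there are $L>0$ and $r\in(0,+\infty]$ such that
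$$H(c,y)\le L\|c-y\|^2\qquad\forall y\in W,\ \forall c\in\overline C\cap B(y,r).\tag{2.1}$$
By (I3), necessarily $L\theta\ge1$.

**Remark 2.1.** Two classes of distances play a special role.

1. For the logarithmic-quadratic distance [2], the second order homogeneous distances [3] and the double regularizations [17], $H$ is a quadratic form in $c-y$. Then (2.1) holds with $W=C$ and $r=+\infty$.
2. The *Bregman distance* of a convex function $h$ on $\overline C$, differentiable on $C$, is $H(c,y)=h(c)-h(y)-\langle\nabla h(y),c-y\rangle$. If $d=H$, then $\nabla h(C)=\mathbb R^n$. Indeed, by (I3) the function $d(\cdot,y)-\langle v,\cdot\rangle$ has a minimizer for every $v$, and this minimizer lies in $C$ because $d(\cdot,y)$ has a subgradient there.

**Lemma 2.1.** *Let $\bar x\in\overline C$, and suppose that the functions $\nabla_1d(\cdot,y)$, $y\in C$, are $L$-Lipschitz on $C\cap B(\bar x,\rho)$. Then $\bar x\in C$, and (2.1) holds with this $L$ on a neighborhood of $\bar x$.*

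*Proof.* Fix $y\in C$ and take $x_j\in C$ with $x_j\to\bar x$. The vectors $\nabla_1d(x_j,y)$ are bounded, and the subdifferential of $d(\cdot,y)$ has closed graph. So it is nonempty at $\bar x$, which gives $\bar x\in C$. For $c,y$ near $\bar x$, condition (I2) with $a=c$ and $b=y$ yields
$$H(c,y)\le\langle y-c,\nabla_1d(y,c)-\nabla_1d(c,c)\rangle\le L\|c-y\|^2.\qquad\square$$

Assumption (H5) of [13] is this Lipschitz condition at every point of $\overline C$, so it forces $C=\mathbb R^n$. The following one-sided estimate does survive at the boundary.

**Lemma 2.2.** *Assume (2.1). If $y\in W$, $x\in C$ and $s=\|x-y\|<r/2$, then*
$$\langle\nabla_1d(x,y),c-x\rangle\le4Ls\max\{s,\|c-x\|\}\qquad\forall c\in\overline C.\tag{2.2}$$

*Proof.* We may assume $s>0$. If $\|c-x\|\le s$, then (I2) and (2.1) bound the left side by $H(c,y)\le4Ls^2$. Otherwise apply this bound to $x+s(c-x)/\|c-x\|\in\overline C$ and multiply by $\|c-x\|/s$. $\square$

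**Definition 2.3.** For $x\in C$, $v\in\mathbb R^n$ and a nonempty set $S\subset\overline C$, put
$$G(x,v)=\sup_{c\in\overline C}\{\langle v,x-c\rangle-H(c,x)\},\qquad H(S,x)=\inf_{z\in S}H(z,x).\tag{2.3}$$

Taking $c=x$ shows that $G\ge0$. The function $G$ is the regularized gap function of Fukushima [7] and Wu et al. [20], with regularizer $H$.

**Definition 2.4.** A mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *pseudomonotone* if $\langle v,x-y\rangle\ge0$ implies $\langle u,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$. It is *quasimonotone* if the same conclusion follows from $\langle v,x-y\rangle>0$.

## 3. Inexact proximal method

The (VIP) asks for $x^*\in\overline C$ and $u^*\in T(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0\qquad\forall x\in\overline C.\tag{3.4}$$
Its solution set is denoted by $SOL$. We also use the set of Minty solutions
$$M=\{z\in\overline C:\ \langle u,x-z\rangle\ge0\ \ \forall x\in C,\ \forall u\in T(x)\}.$$
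The algorithm is that of [13], without the summability of the errors.

**(IPP) Algorithm**

**Initialization:** Choose $x^0\in C$, parameters $0<\lambda_k\le\bar\lambda$ and tolerances $0\le\eta_k\le\sqrt{\gamma/\theta}$.

**Main Steps:** For $k=1,2,\dots$, compute $x^k\in C$ and $u^k\in T(x^k)$ satisfying
$$u^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\tag{3.5}$$
$$\|e^k\|\le\lambda_k\eta_k\sqrt{\Delta_k},\qquad\text{where }\Delta_k=H(x^k,x^{k-1}).\tag{3.6}$$

The method is *exact* if $\eta_k\equiv0$. Two assumptions are in force from now on.

- **(A1)** The iterates exist for all $k$.
- **(A2)** $S$ is a nonempty closed subset of $SOL\cap M$.

We write $D_k=H(S,x^k)$ and $\varepsilon_k=\theta\eta_k^2/(2\gamma)\le1/2$.

**Remark 3.1.** If $T$ is pseudomonotone, then $SOL\subset M$. If $T$ is quasimonotone, every solution $z$ with $0\notin T(z)$ belongs to $M$. Indeed, the vector $u^*$ associated with $z$ is nonzero, so $\langle u^*,x-z\rangle>0$ on the open set $C$; compare [14, Lemma 4.1]. Such a solution lies on the boundary, where Lemma 2.1 rules out (H5).

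## 4. Global convergence

**Proposition 4.1.** *For all $k\ge1$ and $c\in\overline C$,*
$$\frac1{\lambda_k}\langle u^k,x^k-c\rangle+\frac\gamma2\Delta_k+(1-\varepsilon_k)H(c,x^k)\le H(c,x^{k-1}).\tag{4.7}$$
*Consequently*
$$(1-\varepsilon_k)D_k+\frac\gamma2\Delta_k\le D_{k-1},\qquad\|x^k-x^{k-1}\|^2\le\frac{2\theta}\gamma D_{k-1}.\tag{4.8}$$
*If (2.1) holds, $x^{k-1}\in W$ and $\|x^k-x^{k-1}\|<r/2$, then also*
$$\langle u^k,x^k-c\rangle\le L\lambda_k\big(4\theta\Delta_k+5\sqrt{\theta\Delta_k}\,\|c-x^k\|\big)\qquad\forall c\in\overline C.\tag{4.9}$$

*Proof.* By (3.5), (3.6), (I2) and (I3),
$$\frac1{\lambda_k}\langle u^k,x^k-c\rangle\le H(c,x^{k-1})-H(c,x^k)-\gamma\Delta_k+\eta_k\sqrt{\theta\Delta_kH(c,x^k)}.$$
The last term is at most $\frac\gamma2\Delta_k+\varepsilon_kH(c,x^k)$, which proves (4.7).

For $c\in M$ the inner product in (4.7) is nonnegative. Taking the infimum over $c\in S$ and using (I3) gives (4.8).

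Finally, (4.9) follows from (3.5), (3.6) and (2.2), because $\|x^k-x^{k-1}\|\le\sqrt{\theta\Delta_k}$ and $\eta_k\le\theta^{-1/2}\le L\sqrt\theta$. $\square$

Square summable relative errors, as in the next theorem, were used for the Euclidean (PPM) by Han and He [8].

**Theorem 4.1.** *Let $\sum\eta_k^2<\infty$, and let $H$ be quadratically bounded on bounded subsets of $C$. Suppose that $T$ is maximal monotone, or locally bounded with closed graph. Then $\{x^k\}$ is bounded and its cluster points belong to $SOL$. If one of them belongs to $M$, the whole sequence converges to it.*

*Proof.* The products $\pi_k=\prod_{j\le k}(1-\varepsilon_j)$ decrease to a positive limit. For $z\in M$, (4.7) gives
$$\pi_kH(z,x^k)+\tfrac\gamma2\pi_{k-1}\Delta_k\le\pi_{k-1}H(z,x^{k-1}).$$
Hence $H(z,x^k)$ converges, $\{x^k\}$ is bounded and $\Delta_k\to0$. By (4.9), $\limsup_k\langle u^k,x^k-c\rangle\le0$ for every $c\in\overline C$.

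Let $x^{k_j}\to\bar x$. If $T$ is locally bounded with closed graph, a subsequence of $\{u^{k_j}\}$ converges to some $\bar u\in T(\bar x)$, and $(\bar x,\bar u)$ satisfies (3.4).

If $T$ is maximal monotone, so is $F=T+\mathcal N$, because the domain of $T$ meets $C$ [15]. For $w\in F(c)$ we have $\langle w,x^k-c\rangle\le\langle u^k,x^k-c\rangle$, so $\langle w,c-\bar x\rangle\ge0$. Maximality gives $0\in F(\bar x)$.

If $\bar x\in M$, then $H(\bar x,x^k)$ converges, and it tends to zero along $\{k_j\}$ by (2.1). So $x^k\to\bar x$ by (I3). $\square$

## 5. Rate of convergence

Let $T$ be single-valued on $W\subset C$. The *gap error bound* holds on $W$ with constant $\kappa>0$ if
$$H(S,x)\le G(x,\kappa T(x))\qquad\forall x\in W.\tag{5.10}$$
For $C=\mathbb R^n$ and $H(c,x)=\frac12\|c-x\|^2$, this reads $\operatorname{dist}(x,S)\le\kappa\|T(x)\|$. Corollary 5.2 and Remark 5.2 verify it at boundary solutions.

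Our main theorem uses nothing about the distance beyond (I1)–(I3). Instead of bounding $\nabla_1d$, the proof follows the algorithm over a block of steps. If the whole block makes little progress, the gap near its beginning must be small.

**Theorem 5.1.** *Let $T$ be single-valued and $\ell$-Lipschitz on $W\subset C$, and assume (5.10). There are $\bar\eta>0$, $K>0$ and $q\in(0,1)$, depending only on $\theta,\gamma,\ell,\kappa,\bar\lambda$, with the following property. Every sequence of the (IPP) algorithm that lies in $W$ and has $\eta_k\le\bar\eta$ converges to a point $x^*\in S$, and*
$$D_k\le Kq^kD_0,\qquad\|x^k-x^*\|^2\le Kq^kD_0\qquad\forall k\ge0.\tag{5.11}$$

*Proof.* Put
$$N=\lceil4\kappa\bar\lambda\rceil,\qquad b=\kappa\ell\theta\sqrt{2N/\gamma},\qquad\Gamma=\kappa\bar\lambda+b+b^2/2.$$
Choose $\varepsilon\in(0,1/2)$ so small that $\omega=(1-\varepsilon)^{N+1}$ satisfies $1/\omega<\min\{2,\,1+1/(8\Gamma^2)\}$. Let $\bar\eta=\sqrt{2\gamma\varepsilon/\theta}$. Then (4.7) holds with $\varepsilon$ in place of $\varepsilon_k$. A weighted sum of these inequalities gives, for $i<m$ and $c\in\overline C$,
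$$\sum_{j=i+1}^m(1-\varepsilon)^{j-i-1}\Big[\frac{\langle u^j,x^j-c\rangle}{\lambda_j}+\frac\gamma2\Delta_j\Big]+(1-\varepsilon)^{m-i}H(c,x^m)\le H(c,x^i).\tag{5.12}$$

*Step 1: the progress of a block.* Fix $z\in S$ and set
$$A=H(z,x^0),\qquad P=\sum_{j=1}^{N+1}\Big[\frac{\langle u^j,x^j-z\rangle}{\lambda_j}+\frac\gamma2\Delta_j\Big].$$
For $c=z$, every term in (5.12) is nonnegative. Therefore
$$\omega\,(P+D_{N+1})\le A,\qquad P\le2A,\qquad H(z,x^1)\le2A.\tag{5.13}$$
For the same reason, $D_m\le2D_i$ whenever $0\le m-i\le N+1$. Moreover $\langle u^1,x^1-z\rangle\le\bar\lambda P$, and by (I3) and the Cauchy–Schwarz inequality,
$$\|x^j-x^1\|^2\le N\theta\sum_{i=2}^{N+1}\Delta_i\le\frac{2N\theta}\gamma P\qquad(2\le j\le N+1).$$

*Step 2: the gap at $x^1$.* Let $c\in\overline C$. By (5.12) with $i=1$ and $m=N+1$, some index $j\in\{2,\dots,N+1\}$ satisfies
$$(1-\varepsilon)^{j-2}\lambda_j^{-1}\langle u^j,x^j-c\rangle\le H(c,x^1)/N.$$
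By the choice of $N$ and $\varepsilon$, this gives $\kappa\langle u^j,x^j-c\rangle\le\frac12H(c,x^1)$. Now write
$$\langle u^1,x^1-c\rangle=\langle u^1,x^1-z\rangle+\langle u^1-u^j,z-c\rangle+\langle u^j,z-x^j\rangle+\langle u^j,x^j-c\rangle.$$
The third term is nonpositive because $z\in M$. For the second, we use the Lipschitz continuity of $T$, Step 1, and $\|z-c\|\le\sqrt{2\theta A}+\sqrt{\theta H(c,x^1)}$. We obtain
$$\begin{aligned}\kappa\langle u^1,x^1-c\rangle-H(c,x^1)&\le\kappa\bar\lambda P+b\sqrt{2AP}+b\sqrt{PH(c,x^1)}-\tfrac12H(c,x^1)\\&\le(\kappa\bar\lambda+b^2/2)P+b\sqrt{2AP}\ \le\ \Gamma\sqrt{2AP}.\end{aligned}$$
The right side does not depend on $c$. So (5.10) yields $D_1\le\Gamma\sqrt{2AP}$.

*Step 3: contraction.* Since $D_{N+1}\le2D_1$, we have $D_{N+1}^2\le8\Gamma^2AP$. Multiplying the first inequality of (5.13) by $A$ gives
$$\frac{D_{N+1}^2}{8\Gamma^2}+AD_{N+1}\le\frac{A^2}\omega.$$
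Hence $D_{N+1}\le\sigma A$, where $\sigma$ is the positive root of $\sigma^2/(8\Gamma^2)+\sigma=1/\omega$. The choice of $\varepsilon$ ensures $\sigma<1$. Taking the infimum over $z\in S$ gives $D_{N+1}\le\sigma D_0$.

The same argument applies to every block, so
$$D_k\le2\sigma^{\lfloor k/(N+1)\rfloor}D_0.\tag{5.14}$$
By (4.8), the steps $\|x^{k+1}-x^k\|$ are then bounded by a geometric sequence. Thus $\{x^k\}$ converges to some $x^*$, and (5.11) holds with $q=\sigma^{1/(N+1)}$. Since $\operatorname{dist}(x^k,S)^2\le\theta D_k$ and $S$ is closed, $x^*\in S$. $\square$

**Remark 5.1.** Inequality (5.14) holds up to any index $k$ for which $x^0,\dots,x^k\in W$. By (4.8), the path from $x^0$ to $x^{k+1}$ then has length at most $K'\sqrt{D_0}$, with $K'$ depending only on the five constants in the theorem. By induction, the sequence stays in $W$ as soon as $W$ contains all points of $C$ within distance $K'\sqrt{D_0}$ of $x^0$. The theorem also applies to a tail of any sequence converging to a point around which the hypotheses hold.

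**Theorem 5.2.** *In the setting of Theorem 5.1, suppose that $W\supset C\cap B(x^*,\rho)$ for some $\rho>0$. Suppose also that $H$ is the Bregman distance of a function $h$ with $\nabla h(C)=\mathbb R^n$. If $\lambda_k\to0$, there is $K_1$ such that, for all large $k$,*
$$D_k\le K_1\lambda_kD_{k-1},\qquad\|x^k-x^*\|^2\le KD_k.$$

*Proof.* The second inequality is Theorem 5.1 restarted at $x^k$. For the first, we apply the error bound at an auxiliary point near $x^k$.

Write $x=x^k$, $y=x^{k-1}$, $\lambda=\lambda_k$, $\Delta=\Delta_k$ and $v=u^k-e^k$. Take $k$ so large that $\alpha=3\kappa\lambda\le1$. By (3.5) and (I2),
$$\langle v,x-c\rangle\le\lambda[H(c,y)-H(c,x)]\qquad\forall c\in\overline C.$$
Hence the function
$$\Psi(c)=(1-\alpha)H(c,x)+\alpha H(c,y)+\kappa\langle v,c-x\rangle$$
satisfies both
$$\Psi(c)\ge\big(1-\tfrac{2\alpha}3\big)H(c,x)+\tfrac{2\alpha}3H(c,y)\ge0\quad\text{and}\quad\Psi(c)\ge H(c,x)+2\kappa\langle v,x-c\rangle.$$

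Since $\Psi-h$ is affine and $\nabla h(C)=\mathbb R^n$, there is $p\in C$ with $\nabla\Psi(p)=0$. Thus $\Psi(c)=\Psi(p)+H(c,p)$ on $\overline C$. As $\Psi(x)=\alpha\Delta$, we obtain
$$H(x,p)\le\alpha\Delta,\qquad\kappa\langle v,p-x\rangle\le\Psi(p)\le\alpha\Delta,$$
and
$$H(c,x)+2\kappa\langle v,x-c\rangle\le H(c,p)+\alpha\Delta\qquad\forall c\in\overline C.\tag{5.15}$$

In particular $\|p-x\|^2\le\theta\alpha\Delta\to0$, so $p\in W$ for large $k$. Put $w=T(p)-v$. Since $\theta\|e^k\|^2\le\lambda^2\Delta$,
$$\|w\|\le\ell\sqrt{\theta\alpha\Delta}+\|e^k\|=O(\sqrt{\lambda\Delta}).$$
For $c\in\overline C$, (5.15) and (I3) give
$$\begin{aligned}\kappa\langle T(p),p-c\rangle&=\kappa\langle v,x-c\rangle+\kappa\langle v,p-x\rangle+\kappa\langle w,p-c\rangle\\&\le\tfrac12H(c,p)+\tfrac32\alpha\Delta+\tfrac12H(c,p)+\tfrac12\kappa^2\theta\|w\|^2.\end{aligned}$$
By (5.10), $H(S,p)\le G(p,\kappa T(p))=O(\lambda\Delta)$.

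Finally, for $z\in S$,
$$2\kappa\langle v,x-z\rangle\ge-2\kappa\|e^k\|\,\|x-z\|\ge-\tfrac12H(z,x)-2\kappa^2\lambda^2\Delta.$$
Inserting this in (5.15) and taking the infimum over $z$ gives
$$\tfrac12D_k\le H(S,p)+\alpha\Delta+2\kappa^2\lambda^2\Delta=O(\lambda\Delta).$$
It remains to use $\Delta\le2D_{k-1}/\gamma$ from (4.8). $\square$

For quadratically bounded $H$, the mapping may be point-to-set and the error bound is needed only along the iterates.

**Theorem 5.3.** *Assume (2.1). Suppose that, for all large $k$, we have $x^{k-1}\in W$, $\|x^k-x^{k-1}\|<r/2$ and*
$$D_k\le G(x^k,\kappa_ku^k)\quad\text{for some }\kappa_k\ge0.\tag{5.16}$$
*Put $a_k=L\theta\kappa_k\lambda_k$ and $\beta_k=4a_k+7a_k^2$. Then, for all large $k$,*
$$D_k\le q_kD_{k-1},\qquad q_k=\frac{2\beta_k}{\gamma+2(1-\varepsilon_k)\beta_k}.\tag{5.17}$$

1. *If $\{a_k\}$ is bounded and $\limsup_k\theta\eta_k^2\beta_k<\gamma^2$, then $D_k\to0$ Q-linearly. Moreover $x^k\to x^*\in S$ and $\|x^k-x^*\|^2=O(D_k)$.*
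2. *If $a_k\to0$, then $q_k=O(a_k)$ and $x^k\to x^*$ Q-superlinearly in norm, even if $\eta_k\not\to0$.*

*Proof.* By (5.16), (4.9) and (I3),
$$D_k\le\sup_{s\ge0}\Big\{4a_k\Delta_k+5L\kappa_k\lambda_k\sqrt{\theta\Delta_k}\,s-\frac{s^2}\theta\Big\}=\Big(4a_k+\frac{25}4a_k^2\Big)\Delta_k\le\beta_k\Delta_k.$$
Together with (4.8), this gives (5.17).

(1) When $\beta_k>0$,
$$\frac1{q_k}=1+\frac{\gamma^2-\theta\eta_k^2\beta_k}{2\gamma\beta_k}.$$
So $q_k\le q$ for some $q<1$ and all large $k$. Summing the steps with (4.8) shows that the sequence converges, with $\|x^k-x^*\|\le\sqrt{2\theta D_k/\gamma}\,/(1-\sqrt q)$. As before, $x^*\in S$.

(2) Part (1) applies, and $q_k\le2\beta_k/\gamma$. For large $k$, (2.1) gives $D_{k-1}\le L\|x^{k-1}-x^*\|^2$. Hence $\|x^k-x^*\|^2=O(a_k)\|x^{k-1}-x^*\|^2$. $\square$

We first recover the three conclusions of [13, Theorem 5.1], with square summable errors in place of summable ones.

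**Corollary 5.1.** *Let $T$ be pseudomonotone and locally bounded with closed graph, and let $\sum\eta_k^2<\infty$. Assume the Lipschitz condition of Lemma 2.1 at every point of $\overline C$. Then $x^k\to\bar x\in SOL$. Suppose further that, for some $\delta>0$, we have $H(\bar x,x^k)\le\tau_k\|u^k\|^2$ whenever $\|u^k\|<\delta$. Then $H(\bar x,x^k)\to0$ Q-linearly if $\{\tau_k\lambda_k^2\}$ is bounded, and Q-superlinearly if $\tau_k\lambda_k^2\to0$.*

*Proof.* By Lemma 2.1 and compactness, $C=\mathbb R^n$ and $H$ is quadratically bounded on bounded sets. Theorem 4.1 gives $x^k\to\bar x$, and (4.9) gives $u^k\to0$.

Take $S=\{\bar x\}$ and $\kappa_k=2\sqrt{L\tau_k}$, and let $k$ be large. If $u^k=0$, then $D_k=0$. Otherwise the point $c=x^k-\sqrt{D_k/L}\,u^k/\|u^k\|$ shows that
$$G(x^k,\kappa_ku^k)\ge2\sqrt{\tau_kD_k}\,\|u^k\|-D_k\ge D_k.$$
So (5.16) holds, and Theorem 5.3 applies. $\square$

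Next we show that the usual Euclidean error bounds suffice, at boundary solutions as well.

**Corollary 5.2.** *Under the hypotheses of Theorem 4.1, let $\bar x$ be a cluster point. Suppose that $T$ is pseudomonotone, or quasimonotone with $0\notin T(\bar x)$. Then $x^k\to\bar x$. The convergence is R-linear, and Q-superlinear if $\lambda_k\to0$, provided one of the following holds for some $\tau>0$:*

- (a) *$\operatorname{dist}(x,SOL)\le\tau\|x-\Pi(x-u)\|$ for all $x\in C$ near $\bar x$ and all $u\in T(x)$;*
- (b) *$T$ is maximal monotone, and $\operatorname{dist}(x,SOL)\le\tau\operatorname{dist}(0,T(x)+\mathcal N(x))$ for all $x$ near $\bar x$.*

*The convergence is Q-quadratic if the following holds for some $\tau>0$:*

- (c) *$\langle u,x-z\rangle\ge\tau\|x-z\|$ for all $x\in C$ near $\bar x$ and all $u\in T(x)$, where $z$ is a solution nearest to $x$.*

*Proof.* Theorem 4.1 and Remark 3.1 give $x^k\to\bar x$. The set $SOL$ and the graph of $T$ are closed. So for small $\rho$, the set $S=SOL\cap\overline{B(\bar x,\rho)}$ satisfies (A2). For $x\in C$ near $\bar x$, put $s=\operatorname{dist}(x,S)=\operatorname{dist}(x,SOL)$. Then $H(S,x)\le Ls^2$.

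In cases (a) and (b), we claim that for each $u\in T(x)$ there is $c\in\overline C$ with
$$\langle u,x-c\rangle\ge\|x-c\|^2,\qquad s\le(1+\tau)\|x-c\|.$$
In case (a), take $c=\Pi(x-u)$. In case (b), take $c=(I+F)^{-1}(x)$ with $F=T+\mathcal N$. Then $x-c\in F(c)$, and the first inequality is the monotonicity of $F$. The second follows from (b) applied at $c$, since $\|c-\bar x\|\le\|x-\bar x\|$.

Moving $c$ toward $x$ preserves the first inequality. So we may assume $s=(1+\tau)\|x-c\|$, and (2.1) applies to $c$. With $\kappa=L+L(1+\tau)^2$ we get
$$G(x,\kappa u)\ge(\kappa-L)\|x-c\|^2=Ls^2\ge H(S,x).$$
Theorem 5.3 now applies with $\kappa_k=\kappa$.

In case (c), put $s_k=\operatorname{dist}(x^k,S)$. Taking for $c$ the nearest solution gives (5.16) with $\kappa_k=2Ls_k/\tau$. By (5.17), $s_k^2=O(s_k)s_{k-1}^2$, that is, $s_k=O(s_{k-1}^2)$. Since $\|x^k-\bar x\|=O(s_k)$, the rate is Q-quadratic. $\square$

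Condition (a) holds near every solution when $T$ is affine and $\overline C$ is polyhedral [11]. Hence the logarithmic-quadratic method, with bounded parameters and square summable relative errors, converges linearly on every solvable pseudomonotone affine (VIP) on a polyhedron for which its iterates are defined. Neither uniqueness nor strict complementarity is needed.

We now prove that the gap error bound cannot be weakened for the two classes of Remark 2.1.

**Theorem 5.4.** *Let $\bar x\in S$, $\delta>0$ and $W=\{y\in C:H(\bar x,y)<\delta\}$. Let $T$ be single-valued and $\ell$-Lipschitz on $W$. Fix $\lambda>\theta\ell$, and suppose that the exact step with parameter $\lambda$ can be taken from every point of $W$. Assume one of the following:*

- (i) *$d=H$ is the Bregman distance of a function $h$;*
- (ii) *(2.1) holds on $W$ with $r\ge2\sqrt{\theta\delta}$.*

*Then (5.10) holds on $W$ for some $\kappa$ if and only if there are $K>0$ and $q<1$ such that $D_k\le Kq^kD_0$ for every exact sequence with $\lambda_k\equiv\lambda$ and $x^0\in W$.*

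*Proof.* By (4.7), exact sequences starting in $W$ stay in $W$. So sufficiency follows from Theorem 5.1.

Conversely, assume the linear estimate. Fix $N$ with $Kq^N<1$ in case (i), and with $Kq^N<1/(L\theta)$ in case (ii). Suppose that (5.10) fails for every $\kappa$. Then for each $\kappa$ there is $y=y_\kappa\in W$ with $G(y,\kappa T(y))<H(S,y)$.

Consider an exact sequence with $x^0=y$. It has $D_0>0$, and for all $c\in\overline C$ and $j\ge1$,
$$\langle u^j,y-c\rangle\le\frac{H(c,y)+D_0}\kappa+\ell\|x^j-y\|\,\|c-y\|.\tag{5.18}$$
Put $t=1/\lambda$, so that $t\theta\ell<1$. Below, $1\le m\le N$, and $o(\cdot)$ refers to $\kappa\to\infty$.

*Case (i).* Here $\nabla h(y)-\nabla h(x^m)=t\sum_{j\le m}u^j$. The three-point identity gives
$$H(c,y)+H(y,x^m)-H(c,x^m)=t\sum_{j\le m}\langle u^j,y-c\rangle.$$
With $R_j=\sqrt{H(x^j,y)}$, (5.18) and (I3) imply
$$H(c,y)-H(c,x^m)\le\frac{tN}\kappa\big(H(c,y)+D_0\big)+t\theta\ell\sqrt{H(c,y)}\sum_{j\le m}R_j.\tag{5.19}$$
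Taking $c=x^m$, we obtain
$$(1-t\theta\ell-o(1))R_m^2\le o(D_0)+R_m\sum_{j<m}R_j.$$
By induction on $m$, $R_m=o(\sqrt{D_0})$.

Now take $c=z\in S$ and $m=N$ in (5.19). Since $D_0\le H(z,y)$, we get $H(z,x^N)\ge(1-o(1))H(z,y)$, uniformly in $z$. Thus $D_N\ge(1-o(1))D_0$, which contradicts $Kq^N<1$.

*Case (ii).* Put $s_j=\|x^j-y\|$. By (I3) and the definition of $W$, both $s_j$ and $\operatorname{dist}(y,S)$ are smaller than $r$. Sum (4.7) with $c=y$, then use (5.18) with $c=x^j$, and (2.1):
$$\frac{s_m^2}\theta\le H(y,x^m)\le t\sum_{j\le m}\langle u^j,y-x^j\rangle\le t\sum_{j\le m}\Big[\Big(\ell+\frac L\kappa\Big)s_j^2+\frac{D_0}\kappa\Big].$$
Since $t\theta\ell<1$, induction on $m$ gives $s_m^2=o(D_0)$. On the other hand,
$$\sqrt{D_0/L}\le\operatorname{dist}(y,S)\le s_N+\sqrt{\theta D_N}.$$
Hence $D_N\ge(1-o(1))D_0/(L\theta)$, which contradicts the choice of $N$. $\square$

**Remark 5.2** (A distance that is not quadratically bounded). Let $C=\mathbb R^n_{++}$, and let $d=H$ be the Bregman distance of $h(x)=\sum x_i\ln x_i+\frac12\|x\|^2$. Let $T$ be pseudomonotone and Lipschitz on $\overline C$, with $S=SOL$. Suppose that condition (a) of Corollary 5.2 holds at a solution $\bar x$, and that $T_i(\bar x)>0$ for every $i\in J=\{i:\bar x_i=0\}$.

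For $x$ near $\bar x$, the point $c=\Pi(x-T(x))$ has $c_i=0$ for $i\in J$ and $c_i=x_i-T_i(x)$ otherwise. All solutions near $\bar x$ also vanish on $J$. With
$$E=\sum_{i\in J}x_i+\sum_{i\notin J}T_i(x)^2,$$
it follows that $H(S,x)+H(c,x)=O(E)$, while $\langle T(x),x-c\rangle$ is at least a fixed positive multiple of $E$. So (5.10) holds near $\bar x$, and Theorems 5.1 and 5.2 apply. Strict complementarity plays a similar role for the entropy in [4, 6].

**Remark 5.3** (Sharpness).

1. One cannot simply delete (H5) from [13, Theorem 5.1]. Take the distance of Remark 5.2 on $\mathbb R^2_{++}$, with $T(x)=(x_1,1)$ and $\lambda_k\equiv\lambda$. Then (H4) is vacuous, and the exact iterates decrease to the solution $0$. They satisfy
$$x_1^k+\lambda\big[\ln(x_1^k/x_1^{k-1})+x_1^k-x_1^{k-1}\big]=0.$$
So $x_1^k/x_1^{k-1}\to1$, and the convergence is sublinear.

2. The order $q_k=O(a_k)$ in Theorem 5.3 is optimal. Take $C=(0,\infty)$, $T(x)=x$, and the logarithmic-quadratic distance
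$$d(x,y)=(x-y)^2+y^2\ln(y/x)+xy-y^2.$$
Here $H(x,y)=\frac32(x-y)^2$, $\gamma=\frac13$, and (5.10) holds with $\kappa=3$. For exact steps, the ratio $\xi_k=x^k/x^{k-1}$ solves $\xi_k^2=\lambda_k(1+\xi_k-2\xi_k^2)$. Hence $D_k/D_{k-1}=\xi_k^2\sim\lambda_k$ as $\lambda_k\to0$. In particular, the factor $O(\lambda_k^2)$ obtained in [13] does not extend to boundary solutions.

## 6. Conclusions, discussions and future research

Under (I1)–(I3), (A1) and (A2), the gap error bound gives linear convergence of the (IPP) algorithm for Lipschitz mappings and small relative errors, with no smoothness of the distance at the boundary. The results relate to earlier work as follows.

- The rates of Papa Quiroz and Cruzado Acuña [13] are contained in Corollary 5.1. Theorem 5.3 extends them to boundary and nonisolated solutions, and to errors that need not vanish. Corollary 5.2 covers quasimonotone problems whose limit is not a zero of $T$, a case that (H5) excludes.
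- For monotone $T$ and $H$ a multiple of the squared norm, an exact step is a hybrid proximal extragradient step in the sense of Solodov and Svaiter [18]. They proved a linear rate when the inverse operator is Lipschitz at zero. Theorem 5.3 needs neither monotonicity nor uniqueness. Case (c) of Corollary 5.2 is a counterpart, for general convex sets, of the quadratic rate in [3].
- Azizian et al. [4] treat explicit methods and also obtain sublinear rates, which we do not. Their growth condition isolates the solution, whereas (5.10) allows solution sets of positive dimension and mappings with no strong monotonicity.
- Measuring the residual in the geometry of the method is also the idea behind the conditions in [5, 6]. Those proofs use the decrease of an objective function, which a (VIP) does not have. The block argument of Theorem 5.1 takes its place.
- Error bounds were shown to be necessary for linear convergence by Luke et al. [10] for fixed point iterations, and by Zhu et al. [21] for a Bregman proximal gradient method in minimization. Theorem 5.4 is a result of this type for interior methods for variational inequalities, including kernels whose gradient is unbounded near the solution.

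Some questions remain open. Superlinear convergence and the necessity of (5.10) are proved only for the distances specified in Theorems 5.2–5.4, and we do not know whether they hold for every proximal distance. For a general distance, Theorem 5.1 gives only an R-linear rate and requires a Lipschitz mapping. It is also local, unless the error bound holds on a set known to contain the iterates.
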